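\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\WADD}{\mathrm{WADD}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Robust Quickest Change Detection in Non-Stationary Processes with a Bounded Number of Likelihood Ratios per Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The computational cost of robust quickest change detection is studied for non-stationary processes whose least favorable post-change law depends on the change point. The CUSUM statistic for this model has no recursion. Its window-limited version evaluates on the order of $|\log\alpha|$ likelihood ratios per observation, where $1/\alpha$ is the mean time to a false alarm. It is shown that a constant number is enough for asymptotic optimality when the least favorable laws lie in a compact exponential family and have information rate $I$. More precisely, with $R$ evaluations per observation and $R$ above a constant, the minimax delay is
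\[
\frac{|\log\alpha|}{I}+e^{-\Theta(R)}\sqrt{|\log\alpha|}+O(1).
\]
The number of evaluations needed for a bounded excess delay is therefore of order $\log|\log\alpha|$. These savings rest on the monotonicity of the likelihood ratios: without it, order $|\log\alpha|$ evaluations can be necessary. In the multi-stream setting, a constant number of evaluations per stream is shown to be enough for all affected subsets simultaneously.
\end{abstract}

\section{Introduction}

In quickest change detection (QCD), a sequence of observations changes its law at an unknown time $\nu$, and an alarm should be raised soon afterwards. The mean time to a false alarm must be at least $1/\alpha$. When the observations are independent and identically distributed (i.i.d.) on each side of the change, the cumulative sum (CUSUM) algorithm is minimax optimal (\cite{page,lorden,moustakides}). It is also cheap. One likelihood ratio per observation updates its statistic, however small $\alpha$ is.

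Hou, Bidkhori, and Banerjee \cite{hou} consider a much larger model, in one or several streams. The laws vary with time and are known only to lie in uncertainty classes, and the post-change class at each time depends on $\nu$. Extending \cite{unni}, they build a CUSUM algorithm from least favorable laws (LFLs), and they study its robust optimality under the assumption that the likelihood ratios of the LFLs are monotone.

A main argument in \cite{hou} for the robust approach is that it can be computed recursively. The recursion is lost, however, once the LFLs do depend on $\nu$, because every hypothesized change point then has its own likelihood ratio at every time. The experiments in \cite{hou} all use LFLs without this dependence. The usual remedy is to keep only the hypotheses in a recent window. The optimality theorems for this remedy require a window as long as the delay, which is of order $|\log\alpha|$ (\cite{lai98,liang}).

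In this paper, we ask how many of these likelihood ratios an optimal robust algorithm has to evaluate. We impose a hard limit of $R$ evaluations per observation, called the budget, and obtain the following results:
\begin{enumerate}
\item We give an algorithm whose worst-case delay exceeds $|\log\alpha|/I$ by at most $Ce^{-cR}\sqrt{|\log\alpha|}+C$, for every $R$ above a constant $R_0$. In particular, a budget that does not depend on $\alpha$ gives asymptotic robust optimality (see Section~\ref{sec:upper}).
\item We prove a lower bound of the same form for every algorithm with budget $R$, whatever its memory and other computation. We also show that the budget must be at least of order $1/I$ for first-order optimality (see Section~\ref{sec:lower}).
\item We show that the monotonicity assumption of \cite{hou}, introduced there to prove robustness, also governs the cost. Without it, a fixed budget can force a delay of order $1/\alpha$ (see Section~\ref{sec:lower}).
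\item We extend the algorithm to several streams, with a fixed budget per stream and no search over subsets (see Section~\ref{sec:multi}).
\end{enumerate}

The idea behind the first result is as follows. By monotonicity, a crude CUSUM statistic that ignores the change point grows linearly after any change. If it has been growing for $t$ steps, about $t$ change points are plausible, but evidence of order $t$ has also been collected. Finding the right hypothesis among $t$ with a fixed budget costs a small multiple of $t$ in log-likelihood, so this evidence pays for the search. All scales $t$ above $\sqrt{|\log\alpha|}$ can share one search, because a failure at such a scale stands out from the noise. Smaller scales need separate searches, and a budget $R$ covers a range of scales of ratio $e^{\Theta(R)}$.

\subsection{Related Works on the Computational Cost of QCD}

Window-limited tests go back to \cite{willsky}, and their optimality theory is developed in \cite{lai95,lai98}. The closest work to ours is \cite{liang}. It points out that the CUSUM recursion fails when the post-change law depends on the change point, and it proves first-order optimality for windows longer than the delay. Related models are treated in \cite{brucks}, and the recent work \cite{predictive} also keeps a window of hypotheses.

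Cheaper algorithms are known when there is more structure. Geometric grids of hypotheses (\cite{lai95}) and exact pruning (\cite{romano}) apply when the post-change parameter is constant. Recursions exist when the change passes through finitely many phases (\cite{zou}). Random resampling of hypotheses is used for approximate Bayesian inference in \cite{fearnhead}. A survey is given in \cite{wang}. For an arbitrary dependence on the change point, we know of no earlier asymptotically optimal algorithm with budget $o(|\log\alpha|)$, and of no lower bound on the budget.

Several of our tools are borrowed. Our search routine is a form of prediction with limited advice (\cite{seldin}). The idea of averaging sampled experts, so that curvature offsets the variance of the sampling, is due to Saad and Blanchard \cite{saad}. We combine it with weights of the polynomial type used in \cite{audibert,denisov}. Likelihood ratios with non-anticipating parameter estimates are used for QCD in \cite{lordenpollak}, and sums of CUSUM statistics over streams in \cite{mei}. Our lower bounds begin with the selection of a time block as in \cite{lai98}.

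\section{The Robust CUSUM Algorithm and Classical Bounds}

We recall the setting of \cite{hou}. The observations are real-valued and independent, with
\[
X_n\sim\begin{cases} f_n, & n<\nu,\\ g_{n,\nu}, & n\ge\nu.\end{cases}
\]
The laws $F=\{f_n\}$ and $G=\{g_{n,\nu}\}$ range over uncertainty classes. These classes contain LFLs $\bar f_n$ and $\bar g_{n,\nu}$, which satisfy $\bar f_n\succ f_n$ and $g_{n,\nu}\succ\bar g_{n,\nu}$ for all their members. Here $\succ$ is the usual stochastic order. The delay of a stopping time $\tau$ is measured by Lorden's metric
\[
\WADD^{F,G}(\tau)=\sup_{\nu\ge1}\;\esssup\;\E_\nu^{F,G}\big[(\tau-\nu+1)^+\mid\mathscr F_{\nu-1}\big].
\]
We allow randomization, and $\mathscr F_n$ is generated by the observations and the random numbers used up to time $n$. The robust problem is to minimize $\sup_{F,G}\WADD^{F,G}(\tau)$ subject to
\begin{equation}\label{eq:fa}
\inf_F\E_\infty^F[\tau]\ge1/\alpha .
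\end{equation}
The algorithm of \cite{hou} applies a threshold to
\[
\max_{1\le k\le n}\sum_{i=k}^n\bar Z_{i,k},\qquad \bar Z_{i,k}=\log\frac{\bar g_{i,k}(X_i)}{\bar f_i(X_i)} .
\]
At time $n$, it evaluates $n$ new likelihood ratios. We use the following benchmarks, which place no limit on computation.

\begin{theorem}\label{thm:classical}
Let the true laws be the LFLs, and let $\tau$ range over the stopping times with $\E_\infty[\tau]\ge1/\alpha$. The following hold as $\alpha\to0$.
\begin{enumerate}
\item (\cite{lai98,hou}) Suppose that $\sup_\nu\Prob_\nu\big(\max_{t\le n}\sum_{i=\nu}^{\nu+t}\bar Z_{i,\nu}\ge(1+\varepsilon)In\big)\to0$ as $n\to\infty$, for every $\varepsilon>0$. Then $\inf_\tau\WADD(\tau)\ge(1-o(1))|\log\alpha|/I$.
\item (\cite{moustakides,poor,tnb}) Suppose that $\bar f_n=\bar f$ and $\bar g_{n,k}=\bar g$, and that $\log(\bar g/\bar f)$ has mean $I>0$ and finite variance under $\bar g$. Then $\inf_\tau\WADD(\tau)=|\log\alpha|/I+O(1)$.
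\end{enumerate}
\end{theorem}

Both statements cover randomized rules, since the random numbers can be treated as part of the observations.

\section{Robust Single-Stream QCD under a Computational Budget}

\subsection{Change Point Model and Notations}

Let $p_\eta(x)=e^{\eta x-\psi(\eta)}$ be a nondegenerate exponential family, and let $D(\eta\|\eta')$ be the Kullback--Leibler divergence of $p_\eta$ from $p_{\eta'}$. Let $H$ be a compact interval, of length $|H|>0$, in the interior of the natural parameter space. The LFLs are
\[
\bar f_n=p_{\eta_n},\qquad \bar g_{n,k}=p_{\eta_{n,k}},\qquad \eta_n,\eta_{n,k}\in H .
\]
The true laws need not belong to the exponential family, and they need not have any moments. For $I>0$ and $\omega\ge0$, let $\mathcal A$ be the set of models satisfying
\begin{enumerate}
\item[(A1)] $\eta_{n,k}\ge\eta_n$ for all $k\le n$;
\item[(A2)] $\sum_{i=s}^tD(\eta_{i,k}\|\eta_i)\ge I(t-s+1)-\omega$ for all $k\le s\le t$.
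\end{enumerate}
Condition (A1) is the monotone likelihood ratio assumption of \cite{hou}. Condition (A2) says that the correct hypothesis gains information at rate $I$. No relation between different hypotheses $k$ is assumed.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on the family, $H$, $I$, and $\omega$.

\subsection{Problem Formulation for QCD under a Budget}

To evaluate $\bar Z_{n,k}$, an algorithm needs $\eta_{n,k}$. We charge one unit for each such parameter.

\begin{definition}[Rule with Budget $R$]
A rule with budget $R$ is given $X_n$ and $\eta_n$ at time $n$. It may then consult at most $R$ of the parameters $\eta_{n,1},\dots,\eta_{n,n}$, chosen adaptively and possibly at random, before deciding whether to stop. It knows $\mathcal A$ and $\alpha$, but it has no other access to the model. Its memory and all other computation are free.
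\end{definition}

For example, the CUSUM algorithm with a window of length $R$ has budget $R$. We study
\[
\mathsf D_R(\alpha)=\inf_\tau\;\sup_{\mathcal A}\;\sup_{F,G}\;\WADD^{F,G}(\tau),
\]
where $\tau$ ranges over the rules with budget $R$ that satisfy \eqref{eq:fa} for every model in $\mathcal A$. Our upper bounds hold for all uncertainty classes with the given LFLs. Our lower bounds hold even when the classes contain only the LFLs.

\subsection{Robust Algorithm with a Fixed Budget}\label{sec:alg}

Let $0<v_-\le\psi''\le v_+$ on $H$, and put $\epsilon=v_-/8$. Let $\chi(x)$ be $x$ clipped to $[-T,T]$, and let $\mu(\eta)$ be the mean of $\chi(X)$ under $p_\eta$. As $T\to\infty$, the derivative $\mu'(\eta)=\mathrm{Cov}_\eta(\chi(X),X)$ tends to $\psi''(\eta)$ uniformly on $H$. We fix $T$ so that
\begin{equation}\label{eq:mu}
|\mu'-\psi''|\le\epsilon\quad\text{on }H .
\end{equation}

\subsubsection{Two statistics that ignore the change point}
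Define
\[
u_n(x)=\beta\big(\chi(x)-\mu(\eta_n)\big)-\beta^2T^2/2 .
\]
By \eqref{eq:mu}, $\mu(\eta)-\mu(\eta')\ge c_1D(\eta\|\eta')$ for $\eta\ge\eta'$ in $H$, where $c_1=\epsilon/(v_+|H|)$. We fix $\beta>0$ and $0<\delta\le\min\{1,I/2\}$ so that
\begin{equation}\label{eq:delta}
|u_n|\le1,\qquad \beta c_1I-\beta^2T^2/2\ge4\delta .
\end{equation}
Starting from $V_0=Y_0=0$, let
\[
V_n=\big(V_{n-1}+u_n(X_n)-2\delta\big)^+,\qquad Y_n=\big(Y_{n-1}+u_n(X_n)-\delta\big)^+ .
\]
These statistics use none of the budget. If $o_n$ is the last time up to $n$ at which $V$ was zero, then
\begin{equation}\label{eq:credit}
Y_n\ge V_n+\delta(n-o_n).
\end{equation}

\subsubsection{Trackers}
An \emph{elementary tracker} works on a set of $J$ hypotheses $k$, called its pool. It keeps weights $w_k$, which start at $1/(2J)$. With $C_0=2T+\epsilon|H|$, put
\[
r=\lceil4v_+/\epsilon\rceil,\qquad \gamma=\min\big\{1/(4C_0|H|),\ \epsilon/(8C_0^2)\big\}.
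\]
At time $n$, it does the following.
\begin{enumerate}
\item[(i)] It draws $r$ hypotheses independently, with probabilities proportional to $w_k^2$. It averages their parameters $\eta_{n,k}$ to obtain $\hat\eta_n$, and outputs $p_{\hat\eta_n}(X_n)/p_{\eta_n}(X_n)$.
\item[(ii)] It independently draws at most one more hypothesis, choosing $k$ with probability $\pi_k=(w_k+1/J)/2$. For this $k$, it subtracts $\gamma\phi_{n,k}/\pi_k$ from $1/w_k$, where
\[
\phi_{n,k}=\Delta_{n,k}\big(\chi(X_n)-\mu(\hat\eta_n)\big)-\epsilon\Delta_{n,k}^2,\qquad \Delta_{n,k}=\eta_{n,k}-\hat\eta_n .
\]
\item[(iii)] If now $\sum_kw_k>1$, it resets all weights to $1/(2J)$.
\end{enumerate}

A \emph{tracker} splits its pool of size $J$ into at most $q$ parts of size at most $\lceil J/q\rceil$, and it runs an elementary tracker on each part. It forms the running product of the outputs of each part and averages these products. Its own output $\Lambda_n$ is the ratio of this average at time $n$ to the average at time $n-1$. A tracker has budget $q(r+1)$.

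\subsubsection{The stopping rule}
Let $A\ge1$ be a threshold, and put $\Gamma=\kappa\sqrt A$. The constants $h\in(0,1)$, $q\in\mathbb N$, and $\kappa\ge1$ are fixed in \eqref{eq:design} below. We run trackers numbered $j=0,\dots,m$, with outputs $\Lambda^{(j)}_n$, and set
\begin{equation}\label{eq:W}
W_n^{(j)}=\begin{cases}
\max\big\{W_{n-1}^{(j)}+\log\Lambda_n^{(j)},\ Y_n-2\log(j+1)\big\}, & V_n>0,\\
Y_n-2\log(j+1), & V_n=0 .
\end{cases}
\end{equation}
The statistic and the stopping rule are
\[
W_n=\max_{0\le j\le m}W_n^{(j)},\qquad \tau_R=\inf\{n\ge1:W_n\ge A\}.
\]
It remains to specify the pools.

\emph{Small scales.} Tracker $j\ge1$ has the level $b_j=2\Gamma(1+h)^{j-m}$. After every time $s\ge0$ with $V_s<b_j$, it is restarted on the pool
\[
\{k\ge1:\ s+1-2b_j/\delta\le k\le s+1\}.
\]
We take the largest $m$ for which $(m+1)q(r+1)\le R$ and $b_1\ge1$. Thus $\tau_R$ has budget $R$, and $m\ge1$ whenever $R\ge R_0:=2q(r+1)$.

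\emph{Large scales.} Tracker $0$ is driven by its shortfall
\[
U_n=\frac{I(n-o_n)-W_n^{(0)}}{I-\delta}.
\]
By \eqref{eq:credit}, $U_n\le n-o_n$. Put $t_i=\Gamma(1+h)^i$ for $i\ge0$. After time $n$, let $t$ be the largest $t_i$ that does not exceed $\max_{o_n\le l\le n}U_l$. Whenever $t$ changes, tracker $0$ is restarted on the pool $\{k:o_n<k\le o_n+t\}$. While there is no such $t_i$, the tracker is idle and outputs $1$.

\begin{remark}
Before the alarm, every pool has $O(A)$ elements, and step (ii) changes one weight. Storing the weights in binary trees, with time stamps for the resets, gives $O(R\log A)$ arithmetic operations per observation. Here a value of $\psi$ or $\mu$ counts as one operation. The memory is $O(A)$, as for the window-limited algorithm.
\end{remark}

\subsection{Robust Optimality under a Budget}\label{sec:upper}

Fix $\nu$, $F$, and $G$. By the quantile coupling, we may assume that for each $n\ge\nu$ there is a variable $\bar X_n\le X_n$ with law $\bar g_{n,\nu}$, and that the pairs $(X_n,\bar X_n)$ are independent. In the analysis, we include $\bar X_n$ in $\mathscr F_n$. Let $\mathscr X$ be the $\sigma$-algebra generated by all the $X_n$ and $\bar X_n$, and put
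\[
Z_n=\log\frac{\bar g_{n,\nu}(\bar X_n)}{\bar f_n(\bar X_n)},\qquad S_n=\sum_{i=\nu}^nZ_i .
\]
The following lemma adapts the approach of \cite{saad} to unbounded observations and uncertain laws.

\begin{lemma}\label{lem:tracker}
Assume (A1).
\begin{enumerate}
\item The output of every tracker satisfies $\E^F_\infty[\Lambda_n\mid\mathscr F_{n-1}]\le1$.
\item Let a tracker be started after time $s\ge\nu-1$ on a pool of size $J$ that contains $\nu$, and let it never be restarted. Then there are random variables $\rho,\rho'\ge0$ such that
\[
\sum_{i=s+1}^n\log\Lambda_i\ge S_n-S_s-\log q-\rho-\rho'\quad\text{for all }n\ge s,
\]
\[
\E[\rho\mid\mathscr F_s,\mathscr X]\le\frac6\gamma\Big\lceil\frac Jq\Big\rceil,\qquad \E[e^{c_0\rho'}\mid\mathscr F_s]\le2 .
\]
Here $c_0>0$ depends only on the family and $H$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:tracker}.
\end{proof}

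\begin{theorem}\label{thm:upper}
Let $R\ge R_0$, $\alpha\in(0,1)$, and $A=\log(8/(\delta\alpha))$. For every model in $\mathcal A$, the rule $\tau_R$ satisfies \eqref{eq:fa}, and
\[
\sup_{F,G}\WADD^{F,G}(\tau_R)\le\frac{|\log\alpha|}I+Ce^{-cR}\sqrt{|\log\alpha|}+C .
\]
Neither the rule nor $R_0$ depends on $\omega$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

For first-order optimality, the bounded remainder in (A2) can be dropped.

\begin{corollary}\label{cor:first}
Assume (A1), and let $n^{-1}\sum_{i=s}^{s+n-1}D(\eta_{i,k}\|\eta_i)\to I>0$ uniformly in $s\ge k\ge1$. Then there are rules with a budget independent of $\alpha$ that satisfy \eqref{eq:fa} and have worst-case delay $(1+o(1))|\log\alpha|/I$. They are asymptotically robust optimal among all stopping times, including those that know the whole model.
\end{corollary}
\begin{proof}
For each $I'\in[I/2,I)$, condition (A2) holds with rate $I'$ and some finite $\omega$. One choice of constants satisfies \eqref{eq:delta} and \eqref{eq:design} for all these rates, so one budget serves for all of them. Apply Theorem~\ref{thm:upper}, and let $I'\uparrow I$ slowly enough as $\alpha\to0$. For the converse, the log-likelihood ratios have bounded variances under the LFLs. Kolmogorov's inequality therefore gives the condition in the first part of Theorem~\ref{thm:classical}.
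\end{proof}

\subsection{On the Necessity of the Budget and of Monotonicity}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\omega>0$, and let $I=D(\eta^1\|\eta^0)$ for some $\eta^0<\eta^1$ in $H$, with $\eta^1$ in the interior of $H$.
\begin{enumerate}
\item For all $R\ge1$ and $\alpha\in(0,1)$,
\[
\mathsf D_R(\alpha)\ge\frac{|\log\alpha|}I+ce^{-CR}\sqrt{|\log\alpha|}-C .
\]
\item If $R\le1/(400I)$, then $\liminf_{\alpha\to0}I\,\mathsf D_R(\alpha)/|\log\alpha|>1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the formula in the abstract. In particular, we have the following.

\begin{corollary}
Under the conditions of Theorem~\ref{thm:lower}, consider the excess delay $\mathsf D_R(\alpha)-|\log\alpha|/I$ as $\alpha\to0$. It is of exact order $\sqrt{|\log\alpha|}$ for every fixed $R\ge R_0$. It tends to infinity if $R\le c\log|\log\alpha|$, and it stays bounded if $R\ge C\log|\log\alpha|$.
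\end{corollary}

We next remove (A1) and keep (A2).

\begin{theorem}\label{thm:mono}
Consider the models in which $f_n$ is Bernoulli$(1/2)$ and each $g_{n,k}$ is either Bernoulli$(1/4)$ or Bernoulli$(3/4)$, with singleton uncertainty classes. Let $\alpha\le1/4$. Any rule with budget $R\ge1$ that satisfies \eqref{eq:fa} for all these models has a worst-case delay over them of at least
\[
2^{-8R-5}/\alpha .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:mono}.
\end{proof}

Thus, without monotonicity, even a delay polynomial in $|\log\alpha|$ can require a budget of the same order as the usual window.

\subsection{Examples of Models Covered}

\begin{example}[Gaussian pulse codes]
Let $\bar f_n=\mathcal N(0,1)$ and $\bar g_{n,k}=\mathcal N(x_{n,k},1)$ with $x_{n,k}\in\{0,1\}$. Suppose that $x_{n,k}=1$ at exactly one time in each of the pairs $(k,k+1),(k+2,k+3),\dots$. The code may be aperiodic, and it may be different for every $k$. Theorem~\ref{thm:upper} applies with $I=1/4$ and $\omega=1/2$.
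\end{example}

\begin{example}[Poisson counts with recurring waves]
Let $\bar f_n=\mathrm{Pois}(1)$ and $\bar g_{n,k}=\mathrm{Pois}\big(\varphi((n-k)\vartheta)\big)$. Here $\vartheta$ is irrational, and $\varphi\ge1$ is continuous, nonconstant, and of period one. By uniform equidistribution, Corollary~\ref{cor:first} applies with $I=\int_0^1(\varphi\log\varphi-\varphi+1)\,dx$.
\end{example}

\section{Robust Multi-Stream QCD under a Computational Budget}\label{sec:multi}

Consider independent streams $\theta=1,\dots,M$, where stream $\theta$ satisfies (A1) and (A2) with rate $I_\theta$. At time $\nu$, the streams in an unknown nonempty set $B$ change, and the others keep their pre-change laws. We write $\WADD^{F,G,B}$ for the delay and put $I_B=\sum_{\theta\in B}I_\theta$.

In each stream, we compute the statistic $W_{\theta,n}$ of Section~\ref{sec:alg} with the fixed budget $R_0$ of that stream. The streams use independent random numbers and a common value of $A$. We stop at
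\[
\tau_\Sigma=\inf\Big\{n\ge1:\sum_{\theta=1}^MW_{\theta,n}\ge A\Big\}.
\]

\begin{theorem}\label{thm:multi}
Let $\delta_*$ be the smallest of the constants $\delta$ of the streams, and let $A\ge1$ be the smallest number with $e^A\ge2(12A/\delta_*^2)^M/\alpha$. Then $\tau_\Sigma$ satisfies \eqref{eq:fa}, and for every nonempty $B$,
\[
\sup_{F,G}\WADD^{F,G,B}(\tau_\Sigma)\le\frac{|\log\alpha|}{I_B}+O\big(\sqrt{|\log\alpha|}\big)
\]
as $\alpha\to0$ with $M$ fixed.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:multi}.
\end{proof}

If each $I_\theta$ is also the limiting rate, as in Corollary~\ref{cor:first}, then Theorem~\ref{thm:classical} applies to the joint observations with $I=I_B$. In that case, no rule has a smaller leading term, even if it knows $B$ and has no budget.

\section{Conclusion}

We determined how the minimax robust delay depends on the number of likelihood ratios evaluated per observation when the LFLs depend on the change point. A constant number gives first-order optimality, and order $\log|\log\alpha|$ is needed and enough for a bounded excess delay. Without monotone likelihood ratios, order $|\log\alpha|$ can be necessary.

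The results have three limits. First, the constants in the two exponents differ, and we have not found the smallest sufficient budget. Our $R_0$ is large, and we report no numerical experiments. Second, the lower bounds are worst-case statements about rules that consult only parameters of the current time. They do not cover rules that revisit earlier times or exploit a known structure of one model. Third, the LFLs must lie in a compact exponential family, which excludes signals that grow without bound.

\appendices

\section{Proof of Lemma~\ref{lem:tracker}}\label{app:tracker}

The output of a tracker is a convex combination of ratios $p_{\hat\eta}(X_n)/p_{\eta_n}(X_n)$ with $\hat\eta\ge\eta_n$. The coefficients and the parameters $\hat\eta$ are chosen independently of $X_n$. Each ratio is nondecreasing in $X_n$ and has mean one under $\bar f_n$. This proves the first part.

The product of the outputs of a tracker is at least $1/q$ times that of the elementary tracker whose pool contains $\nu$. For the second part, it is therefore enough to treat an elementary tracker with a pool of size $J$, and to prove the claim with $q=1$. We first work conditionally on $\mathscr F_s$ and $\mathscr X$, so that only the draws are random.

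\emph{Step 1: the total weight is a supermartingale between resets.}
We omit the index $n$. Since $|\phi_k|\le C_0|\Delta_k|$, the choice of $\gamma$ gives
\begin{equation}\label{eq:phi}
\gamma|\phi_k|\le1/4,\qquad 4\gamma\phi_k^2\le\epsilon\Delta_k^2/2 .
\end{equation}
If $k$ is drawn in step (ii), then $w_k$ becomes $w_k/(1-x)$, where $x=\gamma\phi_kw_k/\pi_k$. As $w_k/\pi_k\le2$, we have $|x|\le1/2$. Thus the weights stay positive, and $1/(1-x)\le1+x+2x^2$. Given $\hat\eta$, the expected change of $\sum_kw_k$ in step (ii) is therefore at most
\[
\gamma\sum_kw_k^2(\phi_k+4\gamma\phi_k^2)\le\gamma\sum_kw_k^2\Big[\Delta_k\big(\chi(X)-\mu(\hat\eta)\big)-\frac\epsilon2\Delta_k^2\Big].
\]
Let $\bar\eta$ and $\varsigma^2$ be the mean and variance of $\eta_{n,k}$ under the sampling law of step (i). Up to a positive factor that does not depend on $\hat\eta$, the last expression is at most
\[
(\bar\eta-\hat\eta)\big(\chi(X)-\mu(\hat\eta)\big)-\epsilon\varsigma^2/2 .
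\]
The estimate $\hat\eta$ has mean $\bar\eta$ and variance $\varsigma^2/r$, and $\mu$ is $2v_+$-Lipschitz. Hence the first term has mean
\[
\E\big[(\bar\eta-\hat\eta)(\mu(\bar\eta)-\mu(\hat\eta))\big]\le2v_+\varsigma^2/r\le\epsilon\varsigma^2/2 ,
\]
which proves the supermartingale property. The total weight starts each run between resets at $1/2$. By Ville's inequality, each run ends with conditional probability at most $1/2$. The expected number of runs is thus at most $2$.

\emph{Step 2: the score of $\nu$ is bounded.}
Let $\hat\phi_n$ be the amount subtracted from $1/w_\nu$ at time $n$. It equals $\gamma\phi_{n,\nu}/\pi_\nu$ with probability $\pi_\nu$, and zero otherwise. In each run, $1/w_\nu$ starts at $2J$ and stays positive. By Step 1,
\[
\E\Big[\sup_{n\ge s}\sum_{i=s+1}^n\hat\phi_i\Big]\le4J .
\]
Since $\pi_\nu\ge1/(2J)$, we have $|\hat\phi_n|/(2J)\le1/4$. The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ gives, conditionally on the past and on $\hat\eta_n$,
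\[
\E\big[e^{-\hat\phi_n/(2J)}\big]\le\exp\Big(-\frac{\gamma\phi_{n,\nu}-\gamma^2\phi_{n,\nu}^2}{2J}\Big).
\]
By Ville's inequality, the supremum of the partial sums of $\gamma\phi_{i,\nu}-\gamma^2\phi_{i,\nu}^2-\hat\phi_i$ exceeds $x$ with probability at most $e^{-x/(2J)}$. Its mean is therefore at most $2J$. It follows that
\[
\rho:=\sup_{n\ge s}\sum_{i=s+1}^n\big(\phi_{i,\nu}-\gamma\phi_{i,\nu}^2\big)
\]
has conditional mean at most $6J/\gamma$.

\emph{Step 3: from scores to likelihood ratios.}
We now stop conditioning on $\mathscr X$. Write $\eta=\eta_{n,\nu}$ and $\Delta=\eta-\hat\eta_n$, and define
\[
y_n(x)=\log\frac{p_{\hat\eta_n}(x)}{p_{\eta_n}(x)}+\Delta\big(\chi(x)-\mu(\hat\eta_n)\big)-2\epsilon\Delta^2 .
\]
This function has slope $\eta-\eta_n\ge0$ on $[-T,T]$ and slope $\hat\eta_n-\eta_n\ge0$ elsewhere. Together with \eqref{eq:phi}, this gives
\begin{equation}\label{eq:xi}
\log\Lambda_n+\phi_{n,\nu}-\gamma\phi_{n,\nu}^2\ge y_n(X_n)\ge y_n(\bar X_n)=:Z_n-\xi_n .
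\end{equation}
Condition on $\mathscr F_{n-1}$ and $\hat\eta_n$. We use \eqref{eq:mu} and the identity $\Delta(\psi'(\eta)-\psi'(\hat\eta_n))=D(\eta\|\hat\eta_n)+D(\hat\eta_n\|\eta)$ to obtain
\[
\E[\xi_n]=D(\eta\|\hat\eta_n)-\Delta\big(\mu(\eta)-\mu(\hat\eta_n)\big)+2\epsilon\Delta^2
\le-D(\hat\eta_n\|\eta)+3\epsilon\Delta^2\le-\epsilon\Delta^2 .
\]
Moreover, $\xi_n$ equals $\Delta(\bar X_n-\chi(\bar X_n))$ plus a constant, and the laws $p_\eta$, $\eta\in H$, have uniformly exponential tails. For a small enough $c_0$, it follows that
\[
\E[e^{2c_0\xi_n}]\le\exp\big(-2c_0\epsilon\Delta^2+Cc_0^2\Delta^2\big)\le1 .
\]
By Ville's inequality, $\rho':=\sup_{n\ge s}\sum_{i=s+1}^n\xi_i$ satisfies $\Prob(\rho'\ge x\mid\mathscr F_s)\le e^{-2c_0x}$, so $\E[e^{c_0\rho'}\mid\mathscr F_s]\le2$. Summing \eqref{eq:xi} completes the proof.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We write $\tau=\tau_R$, and we let all statistics continue after the alarm.

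\subsection{Mean Time to a False Alarm Analysis}

Hoeffding's lemma and the monotonicity of $u_n$ give $\E^F_\infty[e^{u_n(X_n)}]\le1$. Hence
\begin{equation}\label{eq:Y}
\E_\infty^F[e^{Y_n}\mid\mathscr F_{n-1}]\le1+e^{-\delta}e^{Y_{n-1}} .
\end{equation}
By \eqref{eq:W}, $e^{W_n^{(j)}}\le e^{W_{n-1}^{(j)}}\Lambda_n^{(j)}+(j+1)^{-2}e^{Y_n}$. Put $C_\delta=2/(1-e^{-\delta})\le4/\delta$ and
\[
\mathcal K_n=\sum_{j=0}^me^{W_n^{(j)}}+(C_\delta-2)e^{Y_n}.
\]
Since $C_\delta e^{-\delta}=C_\delta-2$, Lemma~\ref{lem:tracker} and \eqref{eq:Y} show that $\mathcal K_n-C_\delta n$ is a supermartingale. Also $\mathcal K_0\le C_\delta$. If $\E^F_\infty[\tau]$ is finite, optional stopping and Fatou's lemma give
\[
e^A\le C_\delta\big(1+\E_\infty^F[\tau]\big)\le(8/\delta)\,\E_\infty^F[\tau].
\]
This proves \eqref{eq:fa}.

\subsection{Detection Delay Analysis}

The constants $C_1,C_2,C_3$ below depend only on the family, $H$, and $\delta$. We choose first $h$, and then $q$ and $\kappa$, so that
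\begin{equation}\label{eq:design}
(I+2)C_2\Big(h+\frac1q\Big)\le1,\qquad
(I-\delta)\frac{(1+h)^2}{1-h}\le I,\qquad
\frac{C_3}\kappa+\frac6{\gamma q}\le\frac{(I-\delta)h}8 .
\end{equation}

Condition on any history up to time $\nu-1$ without an alarm, and shift time so that $\nu=1$. Put $v=V_0$ and $o=o_0\le0$. By \eqref{eq:credit}, $|o|<A/\delta$. We will show that
\begin{equation}\label{eq:goal}
\E[\tau]\le A/I+Cb_1 .
\end{equation}
This proves the theorem, because the choice of $m$ gives
\[
b_1\le\max\big\{1+h,\ 2\Gamma(1+h)^{3-R/(q(r+1))}\big\}.
\]

\subsubsection{A crude bound}
Let
\[
\zeta=\sup_{n\ge0}\Big\{3\delta n-\sum_{i=1}^nu_i(\bar X_i)\Big\}.
\]
By (A2) and \eqref{eq:delta}, the sum has mean at least $4\delta n-C$. Hoeffding's inequality and a union bound give $\Prob(\zeta\ge x)\le Ce^{-cx}$. Since $u_i$ is nondecreasing and $W_n\ge Y_n\ge V_n$,
\begin{equation}\label{eq:crude}
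V_n\ge v+\delta n-\zeta\quad(n\ge0),\qquad \tau\le1+(A+\zeta)/\delta .
\end{equation}
This proves \eqref{eq:goal} for bounded $A$, so we assume that $A$ is large. Put $N=\lceil2A/\delta\rceil$ and
\[
\Omega=\Big\{\zeta<\Gamma,\ \max_{1\le n\le N}|\bar X_n|\le A^{1/4}\Big\}.
\]
On $\Omega$, we have $\tau-1\le N$. Also $\Prob(\Omega^c)\le C/A^2$, so \eqref{eq:crude} and the Cauchy--Schwarz inequality give $\E[\tau;\Omega^c]\le C$.

\subsubsection{Facts about the walk $S_n$}
The increments $Z_n$ are independent, have uniformly exponential tails, and have means that satisfy (A2). Let $C_1=1+\max_{\eta,\eta'\in H}D(\eta\|\eta')$. For a finite stopping time $\sigma$, let
\[
\zeta_\sigma=\sup_{n\ge0}\{In/2-(S_{\sigma+n}-S_\sigma)\}.
\]
Chernoff bounds give
\begin{equation}\label{eq:walk}
\E\Big[\sup_{n\ge0}(S_n-C_1n)\Big]\le C,\qquad \E[\zeta_\sigma\mid\mathscr F_\sigma]\le C .
\end{equation}
On $\{\sigma\le N\}$, Doob's inequality gives
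\begin{equation}\label{eq:doob}
\E\Big[\max_{\sigma\le n\le N}\{I(n-\sigma)-(S_n-S_\sigma)\}\,\Big|\,\mathscr F_\sigma\Big]\le\omega+C_3\sqrt A .
\end{equation}
Finally, the first passage time $\sigma(x)=\inf\{n:S_n\ge x\}$ satisfies
\begin{equation}\label{eq:passage}
\E[\sigma(x)]\le x/I+C,\qquad x>0 .
\end{equation}
To see this, apply \eqref{eq:walk} at the first entrance of the walk into an interval of length one. The expected time spent in any such interval is then at most $C$. So the mean overshoot over $x$ is at most $C\sum_n\E[e^{-c(x-S_n)};S_n<x]\le C$. Wald's identity and (A2) now give $I\,\E[\sigma(x)]-\omega\le x+C$.

\subsubsection{The case $v\le\Gamma$}
On $\Omega$, let $j\ge1$ be the least index with $b_j>v+\zeta$. It exists because $b_m=2\Gamma$. Let $s\ge0$ be the last time with $V_s<b_j$. By the choice of $j$ and \eqref{eq:crude},
\begin{equation}\label{eq:js}
b_j\le b_1+(1+h)(v+\zeta),\qquad
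\delta s\le b_j-v+\zeta\le\min\{2b_j,\ b_1+hv+3\zeta\}.
\end{equation}
Thus tracker $j$ is restarted for the last time after $s$, and its pool then contains the change point $1$. We have $V_n>0$ for $n>s$, and $Y_s\ge V_s\ge b_j-1\ge v-1$. By \eqref{eq:W} and Lemma~\ref{lem:tracker},
\begin{equation}\label{eq:case1}
W_n\ge v+S_n-\Xi\quad(n\ge s),\qquad
\Xi=1+2\log(j+1)+\log q+S_s^++\rho_{j,s}+\rho'_{j,s}.
\end{equation}
Here $\rho_{j,s}$ and $\rho'_{j,s}$ are defined for every deterministic pair with $0\le s\le2b_j/\delta$. They come from a copy of tracker $j$ that is started after $s$, uses the same random numbers, and is never restarted.

Our $s$ is not a stopping time, but $\Omega$ and $(j,s)$ are $\mathscr X$-measurable. Lemma~\ref{lem:tracker} therefore gives
\[
\E[\rho_{j,s};\Omega]\le\frac{12}{\gamma\delta q}\,\E[b_j;\Omega]+C .
\]
To bound $\rho'_{j,s}$, consider the sum over all deterministic pairs
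\[
\Sigma=\sum_{j',s'}(j'+1)^{-2}(s'+1)^{-2}e^{c_0\rho'_{j',s'}} .
\]
It has mean at most $C$, and $c_0\rho'_{j,s}\le\Sigma+2\log(j+1)+2\log(s+1)$. Since $(1+h)^{j-1}\le b_j$ and $s\le2b_j/\delta$, all the logarithmic terms together contribute at most $hb_j+C$ to $\Xi$. Also $S_s^+\le C_1s+\sup_n(S_n-C_1n)$. Combining these bounds with \eqref{eq:walk}, \eqref{eq:js}, and $b_1\ge1$, we get
\begin{equation}\label{eq:Xi}
\E[\Xi+s;\Omega]\le C_2(h+1/q)\,v+Cb_1,\qquad
C_2=\max\Big\{\frac{C_1+1}\delta+2,\ \frac{24}{\gamma\delta}\Big\}.
\end{equation}

Let $\sigma=\sigma(A-v)$. At the time $n=\sigma+s+\lceil2(\Xi+\zeta_\sigma)/I\rceil$, we have $S_n\ge A-v+\Xi$. By \eqref{eq:case1}, the alarm has been raised by then on $\Omega$. From \eqref{eq:walk}, \eqref{eq:passage}, and \eqref{eq:Xi},
\[
\E[\tau;\Omega]\le\frac{A-v}I+\frac{I+2}I\,C_2\Big(h+\frac1q\Big)v+Cb_1 .
\]
The first condition in \eqref{eq:design} now gives \eqref{eq:goal}.

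\subsubsection{The case $v>\Gamma$}
The increments of $V$ are at most $1$, so $|o|\ge v>\Gamma$. Let $i^*$ be the least index with $t_{i^*}\ge1+|o|$. Then $t_{i^*}\le(1+h)(1+|o|)$. For $o\le l\le0$, we have $U_l\le|o|<t_{i^*}$. Thus, whatever the history, tracker $0$ has not yet reached the level $t_{i^*}$.

For $i\ge i^*$, let $\sigma_i$ be the first $n\ge1$ with $U_n\ge t_i$, and let
\[
\mathcal E_i=\big\{\sigma_i\le N,\ \text{and}\ V_n>0,\ |\bar X_n|\le A^{1/4}\text{ for all }1\le n\le\sigma_i\big\}.
\]
These events decrease in $i$, and $\mathcal E_i\in\mathscr F_{\sigma_i}$. We claim that
\begin{equation}\label{eq:half}
\Prob(\mathcal E_{i+1})\le\Prob(\mathcal E_i)/2 .
\end{equation}

By monotonicity, $\log\Lambda_n^{(0)}\ge-C(1+|\bar X_n|)$. On $\mathcal E_i$, the increments of $U$ up to $\sigma_i$ are therefore at most $CA^{1/4}\le h\Gamma/2$. Hence $U_{\sigma_i}\le t_i(1+h/2)<t_{i+1}$. So tracker $0$ is restarted after $\sigma_i$ on the pool $\{k:o<k\le o+t_i\}$, which contains $1$. On $\mathcal E_{i+1}$, it runs without a restart until $n=\sigma_{i+1}\le N$, and Lemma~\ref{lem:tracker} gives
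\[
\frac{(I-\delta)ht_i}2\le(I-\delta)(U_n-U_{\sigma_i})\le I(n-\sigma_i)-(S_n-S_{\sigma_i})+\log q+\rho+\rho' .
\]
Maximize the right side over $\sigma_i\le n\le N$. By \eqref{eq:doob} and Lemma~\ref{lem:tracker}, the mean of this maximum given $\mathscr F_{\sigma_i}$ is at most
\[
C_3\sqrt A+\frac{6t_i}{\gamma q}+C\le\frac{(I-\delta)ht_i}4 .
\]
Here we used $t_i\ge\kappa\sqrt A$, the third condition in \eqref{eq:design}, and that $A$ is large. Markov's inequality proves \eqref{eq:half}.

On $\Omega$, \eqref{eq:crude} gives $V_n>0$, and hence $o_n=o$, for all $n\ge0$. Let $U^*=\max_{0\le n\le N}U_n$. Then $\Omega\cap\{U^*\ge t_i\}\subset\mathcal E_i$ for $i\ge i^*$, so
\[
\E[U^*;\Omega]\le t_{i^*}+\sum_{l\ge0}2^{-l}(t_{i^*+l+1}-t_{i^*+l})=\frac{1+h}{1-h}\,t_{i^*}\le\frac{I(1+|o|)}{I-\delta}.
\]
The last step is the second condition in \eqref{eq:design}. Put $\Xi'=(I-\delta)U^*-I|o|$. By the definition of $U_n$,
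\begin{equation}\label{eq:case2}
W_n\ge In-\Xi'\quad(0\le n\le N)\ \text{ on }\Omega,\qquad
\E[\Xi';\Omega]\le I+I|o|\,\Prob(\Omega^c)\le C .
\end{equation}
Taking $n=\tau-1$ gives $I(\tau-1)<A+\Xi'$ on $\Omega$. Thus $\E[\tau]\le A/I+C$, and \eqref{eq:goal} holds in this case too.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The notation of this appendix is independent of Appendix~\ref{app:upper}. Put $L=|\log\alpha|/I$, and let $d(x\|y)$ be the divergence between Bernoulli laws. Let $\tau$ be a rule with budget $R$ that satisfies \eqref{eq:fa} throughout $\mathcal A$, and let $\mathsf D$ be its worst-case delay. We may assume that $L$ is large and that $\mathsf D\le2L$.

\subsection{Random Models}

Take $\eta_n=\eta^0$ for all $n$. Choose $a,b\in H$ with $\eta^0<a<\eta^1<b$ and
\[
D(a\|\eta^0)+D(b\|\eta^0)=2I .
\]
We take them so close together that $D(b\|\eta^0)-D(a\|\eta^0)\le\omega$, and that $2b-a$ and $2a-b$ lie in the natural parameter space.

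Group the times into pairs $(2l-1,2l)$. By default, every hypothesis has the parameters $(a,b)$ on every pair. A \emph{swap} replaces them by $(b,a)$ for one hypothesis on one pair. Whatever swaps are made, the sums in (A2) are within $\omega$ of $I(t-s+1)$, so the model lies in $\mathcal A$.

Divide time into blocks of length $N=2\lceil L^2\rceil$, and put $n_0=\lfloor L/20\rfloor$. Within a block, we count times and hypotheses from its start. The $n_0$ pairs that cover the times $2n_0+1,\dots,4n_0$ form its \emph{window}. Swaps are made only in the window, and only for the hypotheses $1,\dots,K$, where $K\le2n_0$. We treat the blocks independently, using one of two schemes.
\begin{itemize}
\item \emph{Sparse scheme.} One $k\le K$ is chosen uniformly. Each of its window pairs is swapped independently with probability $\lambda=\lambda_k$.
\item \emph{Dense scheme.} For every $k\le K$, each window pair is swapped independently with probability $\lambda=1/2$.
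\end{itemize}

With no change and a random model, $\E[\tau]\ge1/\alpha$. Hence some block is reached with positive probability and, given that it is reached, contains the alarm with probability at most $N\alpha$. Otherwise, we would have
\begin{equation}\label{eq:block}
1\ge\sum_{e\ge0}\Prob\big(eN<\tau\le(e+1)N\big)>N\alpha\sum_{e\ge0}\Prob(\tau>eN)\ge\alpha\,\E[\tau].
\end{equation}
We condition on reaching this block and number its times $1,\dots,N$. The conditioning does not affect the swaps in the block.

Let $\Prob_k$ be the resulting law. In the sparse scheme, we further condition it on the choice of $k$. In both schemes, $\Prob_k(\tau\le N)\le KN\alpha$.

Let $\Q_k$ give the past and the model the same law as $\Prob_k$. Under $\Q_k$, the observation $X_n$ has the default parameter for $1\le n<k$ and the parameter $\eta_{n,k}$ for $n\ge k$. This is a change at $k$, preceded by a history whose law is absolutely continuous with respect to the pre-change law. By the definition of Lorden's metric,
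\begin{equation}\label{eq:Qdelay}
\E_{\Q_k}[\tau]\le k+\mathsf D\le3L .
\end{equation}

\subsection{An Information Inequality}

Call a window pair \emph{read for $k$} if the rule consults $\eta_{n,k}$ at one or both of its times. For the observations $(X,X')$ of pair $l$, let
\[
\ell_l=e^{(b-a)(X-X')},\qquad \hat\lambda_l=\frac{\lambda\ell_l}{1-\lambda+\lambda\ell_l}.
\]
These are the likelihood ratio and the posterior probability of a swap.

For $t\le N$, let $\mathscr T_t$ be generated by everything the rule has seen up to time $\tau\wedge t$, including its random numbers. Let $D_t$ be the divergence of $\Q_k$ from $\Prob_k$ on $\mathscr T_t$. Let $D_t^+$ be the divergence when the whole model is added to $\mathscr T_t$. Data processing and Wald's identity give
\begin{equation}\label{eq:dp}
\Q_k(\tau\le t)\log\frac1{KN\alpha}-\log2\le D_t\le D_t^+\le I\,\E_{\Q_k}[\tau\wedge t]+\omega .
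\end{equation}
With $t=4n_0\le L/5$, this yields
\begin{equation}\label{eq:early}
\Q_k(\tau\le4n_0)\le1/4 .
\end{equation}
By \eqref{eq:Qdelay}, $\Q_k(\tau>N)\le3L/N$. So \eqref{eq:dp} with $t=N$ gives $D_N\ge IL-C\log L$.

The choices of the rule are functions of what it has seen. Given $\mathscr T_N$, on the event $\{\tau>4n_0\}$, the swap indicators of the pairs unread for $k$ are therefore independent. Their means are $\hat\lambda_l$ under $\Q_k$ and $\lambda$ under $\Prob_k$. Put
\[
\Upsilon_k=\sum_{l\text{ unread for }k}d(\hat\lambda_l\|\lambda).
\]
By the chain rule, $D_N^+-D_N\ge\E_{\Q_k}[\Upsilon_k;\tau>4n_0]$. With \eqref{eq:Qdelay} and \eqref{eq:dp}, we obtain
\begin{equation}\label{eq:info}
I(\mathsf D+k)\ge IL-C\log L+\E_{\Q_k}[\Upsilon_k;\tau>4n_0].
\end{equation}

It remains to find a $k$ for which the unread information $\Upsilon_k$ outweighs $Ik$. Below, we restrict all laws to the $\sigma$-algebra generated by $\mathscr T_{4n_0}$ and $X_1,\dots,X_{4n_0}$, on which $\Upsilon_k$ is measurable.

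\subsection{Proof of the First Part}

We use the sparse scheme. Let $\Q_0$ be the law with the same past, no swaps in the block, and observations drawn from the default parameters. Under $\Q_0$, the $\ell_l$ are i.i.d.\ and nonconstant, with mean one and finite variance. Fix $\varrho>0$ with $\Q_0(\ell_l\le1-2\varrho)\ge4\varrho$. For a small constant $\varepsilon>0$, set
\[
K=\lfloor\varepsilon\sqrt L\rfloor,\qquad K_0=\lfloor Ke^{-R/\varepsilon}\rfloor,\qquad \lambda_k=\frac{4Ik}{\varrho^3n_0}.
\]
Assume first that $R\le(\varepsilon/4)\log L$. Then $K_0\ge(\varepsilon/4)e^{-R/\varepsilon}\sqrt L\ge(\varepsilon/4)L^{1/4}$.

Let
\[
x_k=\E_{\Q_0}\Big[\sum_{l\text{ read for }k}(1+\ell_l)\Big].
\]
Each pair is read for at most $2R$ hypotheses, so $\sum_kx_k\le4Rn_0$. On the other hand, $\sum_{k=K_0}^K1/k\ge R/\varepsilon$. Hence some $k\in[K_0,K]$ satisfies $x_k\le4\varepsilon n_0/k$. We fix this $k$ and write $\lambda=\lambda_k$. For large $L$, we have $\lambda\le\varrho\le1/4$.

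On the outcomes that are possible under $\Q_0$, the likelihood ratio of $\Q_k$ to $\Q_0$ is
\[
\prod_{l\text{ unread for }k}(1-\lambda+\lambda\ell_l)\prod_{l\text{ read for }k}(1-\lambda).
\]
Using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we find
\begin{align*}
D(\Q_0\|\Q_k)&=-\E_{\Q_0}\sum_l\log(1-\lambda+\lambda\ell_l)+\E_{\Q_0}\sum_{l\text{ read for }k}\log\Big(1+\frac{\lambda\ell_l}{1-\lambda}\Big)\\
&\le n_0\lambda^2\,\mathrm{Var}_{\Q_0}(\ell_l)+2\lambda x_k\le C(\varepsilon^2+\varepsilon),
\end{align*}
where $C$ does not depend on $\varepsilon$.

Let $\mathcal E$ be the event that at least $3\varrho n_0$ pairs have $\ell_l\le1-2\varrho$ and at most $\varrho n_0$ pairs are read for $k$. The law of large numbers and Markov's inequality give $\Q_0(\mathcal E^c)\le4\varepsilon/\varrho+o(1)$. By Pinsker's inequality, we can fix $\varepsilon$ so small that $\Q_k(\mathcal E)\ge3/4$ for large $L$. By \eqref{eq:early}, $\Q_k(\mathcal E\cap\{\tau>4n_0\})\ge1/2$.

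If $\ell_l\le1-2\varrho$, then $\hat\lambda_l\le(1-\varrho)\lambda$, and so
\[
d(\hat\lambda_l\|\lambda)\ge\frac{(\lambda-\hat\lambda_l)^2}{2\lambda}\ge\frac{\varrho^2\lambda}2 .
\]
On $\mathcal E$, at least $2\varrho n_0$ such pairs are unread, so $\Upsilon_k\ge\varrho^3n_0\lambda=4Ik$. Now \eqref{eq:info} gives
\[
\mathsf D\ge L+k-C\log L\ge L+K_0/2\ge L+(\varepsilon/8)e^{-R/\varepsilon}\sqrt L .
\]

Suppose instead that $R>(\varepsilon/4)\log L$. Then $e^{-2R/\varepsilon}\sqrt L\le1$. The model with $\eta_{n,k}=\eta^1$ for all $n,k$ lies in $\mathcal A$, so $\mathsf D\ge L-C$ by the second part of Theorem~\ref{thm:classical}. In both cases, $\mathsf D\ge L+ce^{-2R/\varepsilon}\sqrt L-C$.

\subsection{Proof of the Second Part}

We use the dense scheme. Let $\Q_0$ now give the past and the model the same law as $\Q_k$, with default observations before the window. In the window, the pairs of observations are drawn from the even mixture of $p_a\otimes p_b$ and $p_b\otimes p_a$, independently of each other and of the model. Put
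\[
\iota_l=d(\hat\lambda_l\|\tfrac12),\qquad \iota'_l=d(\tfrac12\|\hat\lambda_l).
\]
We have $\iota_l\le\iota_l'\le(\log\ell_l)^2/8$, and the three quantities are asymptotically equal as $\ell_l\to1$. By dominated convergence, we can take $a$ and $b$ so close together that $\bar\iota:=\E_{\Q_0}[\iota_l]\in(0,I]$ and $\E_{\Q_0}[\iota'_l]\le2\bar\iota$. Let $K=\lceil n_0\bar\iota/(8I)\rceil$.

The observations have the same law under $\Q_0$ and $\Q_k$. Given the observations, the swap indicators of hypothesis $k$ are independent, with mean $1/2$ under $\Q_0$ and means $\hat\lambda_l$ under $\Q_k$. All other indicators in the block are independent fair bits under both laws. Therefore
\[
D(\Q_0\|\Q_k)=\E_{\Q_0}\Big[\sum_{l\text{ read for }k}\iota_l'\Big].
\]
The sum of these divergences over $k\le K$ is at most $4Rn_0\bar\iota$. For some $k$, the divergence is thus at most $32RI\le2/25$, and the total variation distance is at most $1/5$.

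For this $k$, the law of large numbers and Markov's inequality give $\Q_0(\Upsilon_k\ge n_0\bar\iota/2)\to1$. By \eqref{eq:early}, the event $\{\Upsilon_k\ge n_0\bar\iota/2,\ \tau>4n_0\}$ has $\Q_k$-probability at least $1/2$ for large $L$. Since $k\le K$, \eqref{eq:info} gives
\[
\mathsf D\ge L+\frac{n_0\bar\iota}{8I}-C\log L .
\]
As $n_0\sim L/20$, the claim follows.

\section{Proof of Theorem~\ref{thm:mono}}\label{app:mono}

Choose all the laws $g_{n,k}$ independently by fair coin flips. Let $N=2\lfloor1/(4\alpha)\rfloor$, so that $1/4\le N\alpha\le1/2$. By the argument in \eqref{eq:block}, when there is no change, some block of length $N$ contains the alarm with conditional probability at most $1/2$. We condition on reaching it and number its times $1,\dots,N$.

Some hypothesis $k\le N/2$ is consulted at most $2R$ times in expectation during the block. Consider the event that $\tau>N$ and that $k$ is consulted at most $8R$ times in the block. With no change, it has probability at least $1/2-1/4=1/4$.

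Now let the change occur at $k$. The average of the two post-change laws is the pre-change law. So the likelihood ratio of what the rule sees up to time $N$ is the product of $2g_{n,k}(X_n)$ over the times at which $k$ is consulted. Each factor is at least $1/2$. The event above therefore has probability at least $2^{-8R}/4$ under the change. On this event, the delay is at least $N/2\ge1/(8\alpha)$. The mean delay, averaged over models and histories, is thus at least $2^{-8R-5}/\alpha$, and so is the worst-case delay.

\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

We write $\tau=\tau_\Sigma$. All the statistics $W_{\theta,n}$ are nonnegative, so each of them is below $A$ before the alarm.

\subsection{Mean Time to a False Alarm Analysis}

Fix a stream and omit its index. On $\{\tau\ge n\}$, \eqref{eq:credit} gives $o_n\ge n-1-A/\delta$. Unrolling \eqref{eq:W} then shows that $e^{W_n}$ is at most
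\[
\sum_{j=0}^m(j+1)^{-2}\sum_{(n-1-A/\delta)^+\le s\le n}e^{Y_s}\prod_{i=s+1}^n\Lambda_i^{(j)} .
\]
By \eqref{eq:Y}, $\E^F_\infty[e^{Y_s}]\le2/\delta$. By Lemma~\ref{lem:tracker}, the displayed variable has mean at most $2(A/\delta+2)(2/\delta)\le12A/\delta_*^2$. These variables are independent across the streams. Markov's inequality for their product gives
\[
\Prob_\infty^F(\tau=n)\le(12A/\delta_*^2)^Me^{-A}\le\alpha/2 .
\]
Hence $\E^F_\infty[\tau]\ge\sum_{n\ge0}(1-n\alpha/2)^+\ge1/\alpha$.

\subsection{Detection Delay Analysis}

Condition on a history without an alarm, and shift time so that $\nu=1$. The delay analysis of Appendix~\ref{app:upper} applies to each stream $\theta\in B$, with an event $\Omega_\theta$ and a horizon $N_\theta$. It gives a variable $\Xi_\theta$ such that
\[
W_{\theta,n}\ge I_\theta n-\Xi_\theta\quad(0\le n\le N_\theta)\ \text{ on }\Omega_\theta,\qquad \E[\Xi_\theta;\Omega_\theta]\le C\sqrt A .
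\]
If $v>\Gamma$ in that stream, this is \eqref{eq:case2}. If $v\le\Gamma$, take
\[
\Xi_\theta=\Xi+I_\theta s+\max_{0\le n\le N_\theta}(I_\theta n-S_n).
\]
The first inequality then follows from \eqref{eq:case1} for $n\ge s$, and from $W_{\theta,n}\ge0$ for $n<s$. The second follows from \eqref{eq:doob} and \eqref{eq:Xi}, since $v,b_1\le2\Gamma$.

Let $\Omega=\bigcap_{\theta\in B}\Omega_\theta$. The bound on $\tau$ in \eqref{eq:crude} holds for each $\theta\in B$. Hence $\E[\tau;\Omega^c]=O(1)$, and $\tau-1\le\min_{\theta\in B}N_\theta$ on $\Omega$. Summing over $B$ at time $\tau-1$ gives
\[
I_B(\tau-1)<A+\sum_{\theta\in B}\Xi_\theta\quad\text{on }\Omega .
\]
By the independence of the streams, $\E[\Xi_\theta;\Omega]\le C\sqrt A$. Thus $\E[\tau]\le A/I_B+O(\sqrt A)$. Since $A=|\log\alpha|+O(\log|\log\alpha|)$, the theorem follows.

\end{document}
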